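\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Exact reformulation and optimal approximation of the distributionally robust chance-constrained support vector machine with multiple core sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The globalized distributionally robust chance-constrained (GDRC) support vector machine (SVM) of Li, Bao and Xing describes each class by moment bounds and by its expected distance to $m$ core sets. Their main theorem replaces the chance constraint by one semi-definite system. We show that this equivalence, valid for $m=1$, fails for $m=2$, and we determine what can be achieved for general $m$. We give an exact reformulation that allows any closed convex support and does not require the mean to lie in a core set. When all core sets contain the mean and the risk level is $\eps$, at most $mK^{m-1}$ explicit convex systems safely approximate the constraint within the factor $1+1/(K(1-\eps))$, in every dimension. For $K=1$ this is the system of Li, Bao and Xing, with factor $(2-\eps)/(1-\eps)$. No convex approximation guarantees a smaller factor for all $m$, and no polynomial-time method does unless $\mathrm{P}=\mathrm{NP}$. We also find the sharp factor for core sets that miss the mean. For fixed $m$, the order $K^{m-1}$ is optimal, and the exact model is NP-hard as soon as one class has two core sets.
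\end{abstract}

\section{Introduction}
The support vector machine (SVM) of Cortes and Vapnik \cite{CV} separates two classes of data by a hyperplane of large margin. When the data are uncertain, one may ask that the margin be respected with high probability under every distribution in an ambiguity set. This gives the distributionally robust chance-constrained (DRC) SVM.

Ambiguity sets defined by moments usually lead to conic programs. Lanckriet et al.\ \cite{Lan} and Shivaswamy et al.\ \cite{Shi} obtained second-order cone models from Chebyshev bounds. For a single chance constraint, Zymler et al.\ \cite{ZKR} proved that the worst-case conditional value-at-risk (CVaR) approximation is exact when the mean and covariance are known and the constraint is concave or quadratic in the data. Hanasusanto et al.\ \cite{H15} and Xie and Ahmed \cite{XA} derived exact convex reformulations for more general convex moment constraints. Joint chance constraints are harder: they involve one multiplier for each inequality \cite{XA,ZKR} and are intractable in general \cite{H17}.

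Less is known for nonconvex moment functions. Zhen et al.\ \cite{ZKW} evaluated worst-case expectations over unions of convex sets, and Tian and Zeng \cite{TZ} studied dual and primal approaches for general ambiguity sets. Refinements of the CVaR approximation have been developed for Wasserstein ambiguity sets \cite{JX,WJS}. To our knowledge, these works give no approximation factor for the constraint studied here.

Li, Bao and Xing \cite{LBX} introduced the globalized DRC (GDRC) SVM. Following \cite{LBX0}, they add to the moment constraints of Delage and Ye \cite{DY} a bound on the expected distance to the nearest of $m$ core sets. Their main result \cite[Theorem 3.1]{LBX} states that, if the support is $\R^n$ and the core sets contain the mean, the chance constraint is equivalent to one convex system. For the usual norms this system is a semi-definite program (SDP). The proof treats the distance to the nearest core set as a convex function. This is correct for $m=1$, the case used in their experiments. For $m\ge2$ their system remains sufficient, but it need not be necessary (Example \ref{ex}).

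This paper corrects and extends that theorem, and proves that the extension is optimal. Our results are the following.
\begin{itemize}
\item The chance constraint has an exact reformulation with one multiplier for each core set, for any closed convex support and under a Slater condition only (Theorem \ref{thm:exact}).
\item The multipliers can be taken from $\{1,1/2,\dots,1/K\}$, whatever the data. This gives at most $mK^{m-1}$ convex systems, with approximation factor
\[
\kappa_K=1+\frac{1}{K(1-\eps\Delta)}
\]
when $\eps\Delta<1$ (Theorem \ref{thm:app}). Here $\Delta\ge1$ measures how far the core sets are from the mean, and $\Delta=1$ under the hypothesis of \cite{LBX}.
\item The factor $\kappa_1$ cannot be improved by any convex approximation, nor in polynomial time unless $\mathrm P=\mathrm{NP}$. When $\eps\Delta\ge1$, the same holds for every constant factor (Theorem \ref{thm:sharp}).
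\item For fixed $m$ and $\eps$, and core sets containing the mean, the worst-case number of convex sets needed for the factor $1+\delta$ is $\Theta(\delta^{-(m-1)})$. The exact model is NP-hard with two core sets in one class and one in the other (Theorem \ref{thm:fixed}).
\end{itemize}
The first result uses standard duality arguments, as in \cite{DY,LBX,XA}. The other three are the main new content.

Section \ref{sec:model} recalls the model and gives the counterexample. Section \ref{sec:ref} derives the reformulation and its approximation, and Section \ref{sec:opt} proves the lower bounds. Section \ref{sec:con} contains closing remarks.

\emph{Notations.} We write $[N]=\{1,\dots,N\}$ and $s_+=\max\{s,0\}$, componentwise for vectors. The unit vectors are $e_j$, the vector of ones is $\one$, and $[u,v]$ is the segment between $u$ and $v$. The set of Borel probability measures on $\Xi$ is $\mathcal P(\Xi)$. The Frobenius product is $A\cdot B$, and $\delta^*(\cdot\,|\,S)$ is the support function of $S$.

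\section{GDRC SVM with multiple core sets}\label{sec:model}
Let $y_1=1$, $y_2=-1$, $C>0$ and $\eps\in(0,1)$. The GDRC SVM is
\begin{equation}\label{eq:svm}
\begin{aligned}
\min_{w,\,b,\,\xi\ge0}\quad&\tfrac12\|w\|_2^2+C(\xi_1+\xi_2)\\
\text{s.t.}\quad&\sup_{F\in\D_k}\Pb_F\{y_k(w^\top x+b)<1-\xi_k\}\le\eps,\qquad k=1,2.
\end{aligned}
\end{equation}
The event is written with a weak inequality in \cite{LBX}. We show after Theorem \ref{thm:exact} that, in their setting, this makes no difference when $w\neq0$.

We omit $k$ when only one class is involved, and put $z=x-\mu$. The ambiguity set is
\begin{equation}\label{eq:D}
\D=\left\{F\in\mathcal P(\Xi)\ \middle|\
\begin{array}{l}
E_F[z]^\top\Sigma^{-1}E_F[z]\le\gamma_1\\
E_F[zz^\top]\preceq\gamma_2\Sigma\\
E_F[d(x)]\le1
\end{array}\right\},
\end{equation}
where
\[
d(x)=\min_{j\in[m]}d_j(x),\qquad d_j(x)=\theta_j\min_{x'\in Y_j}\phi_j(x,x').
\]
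Here $\Xi\subseteq\R^n$ is closed and convex, $\Sigma\succ0$, $\gamma_1,\gamma_2>0$ and $\theta_j\ge0$. The core sets $Y_j$ are nonempty, compact and convex. The functions $\phi_j$ are finite, nonnegative, jointly convex and zero on the diagonal. Thus each $d_j$ is finite and convex. The principal case in \cite{LBX} is
\begin{equation}\label{eq:norm}
\Xi=\R^n,\quad Y_j=\{\hat x_j+A_ju\mid\|u\|_{p_j}\le\sqrt{\bar\gamma_j}\},\quad
\phi_j(x,x')=\|x-x'\|_{p_j}.
\end{equation}

Put $a=-yw$, $c=y(w^\top\mu+b)-1+\xi$ and $L(x)=a^\top z-c$. The chance constraint says that $(a,c)$ belongs to
\[
X=\Big\{(a,c)\in\R^{n+1}\ \Big|\ \sup_{F\in\D}\Pb_F\{L(x)>0\}\le\eps\Big\}.
\]
The next example shows that no convex system describes $X$ in general, even when every core set is centered at the mean.

\begin{example}\label{ex}
Take \eqref{eq:norm} with $n=m=2$, $p_j=2$ and $Y_j=[-6e_j,6e_j]$. Let $\mu=0$, $\Sigma=I$, $\gamma_2=1$, $\theta_j=400$ and $\eps=0.05$, with any $\gamma_1>0$.

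Consider $a=(4,3)$ and $c=20.5$. By Markov's inequality, the distance from $x$ to $Y_1\cup Y_2$ is at least $1/2$ with probability at most $1/200$. A point at distance less than $1/2$ from $Y_2$ has $a^\top x<18+2.5=c$. A point at distance less than $1/2$ from $Y_1$ with $a^\top x\ge c$ has $x_1>19/4$. Since $E_F[x_1^2]\le1$,
\[
\sup_{F\in\D}\Pb_F\{a^\top x\ge c\}\le\frac1{200}+\frac{16}{361}<0.05 .
\]
By symmetry, the same holds for $a=(3,4)$.

Now put mass $1/38$ on each of $6e_1,6e_2$, and mass $9/19$ on each of $-e_1/3,-e_2/3$. This distribution has mean $0$, second moment $I$ and $E[d]=0$, so it lies in $\D$. For the midpoint $a=(3.5,3.5)$, it gives $a^\top x=21>c$ with probability $1/19>0.05$. The feasible set is therefore nonconvex, with either the strict or the weak inequality in the event.
\end{example}

\section{Exact reformulation and finite approximation}\label{sec:ref}
\subsection{Reformulation with one multiplier per core set}
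For $r\ge0$ and $v\in\R^n$, define the jointly convex function
\[
\psi_j(r,v)=\sup_{x\in\Xi}\{v^\top(x-\mu)-r\,d_j(x)\}.
\]
For $\lambda\in\R^m_+$, let $X(\lambda)$ be the set of pairs $(a,c)$ for which the following system has a solution with finite values of $\psi_j$:
\begin{equation}\label{eq:sys}
\left\{\begin{aligned}
&\Omega:=t+\sqrt{\gamma_1}\,\|\Sigma^{1/2}q\|_2+\gamma_2\,\Sigma\cdot\Lambda+r\le\eps\tau,\\
&\begin{bmatrix}\Lambda&\frac12(q+v_j-\lambda_ja)\\[2pt]
\frac12(q+v_j-\lambda_ja)^\top&t-\tau+\lambda_jc-\psi_j(r,v_j)\end{bmatrix}\succeq0,\quad j\in[m],\\
&\begin{bmatrix}\Lambda&\frac12(q+u_j)\\[2pt]
\frac12(q+u_j)^\top&t-\psi_j(r,u_j)\end{bmatrix}\succeq0,\quad j\in[m],\\
&\Lambda\succeq0,\quad q,u_j,v_j\in\R^n,\quad t\in\R,\quad r,\tau\ge0 .
\end{aligned}\right.
\end{equation}
Each $X(\lambda)$ is a convex cone, and it is unchanged when $\lambda$ is multiplied by a positive number.

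\begin{theorem}\label{thm:exact}
Suppose that some $F_0\in\mathcal P(\Xi)$ satisfies the three constraints of \eqref{eq:D} strictly. Then
\[
X=\bigcup_{\lambda\in\R_+^m\setminus\{0\}}X(\lambda).
\]
\end{theorem}

\begin{proof}
Write $f_j(x)=t+q^\top z+z^\top\Lambda z+r\,d_j(x)$ and $f=\min_jf_j$. Fenchel's theorem \cite[Theorem 31.1]{Roc} gives, for every convex quadratic function $Q$,
\[
\inf_{x\in\Xi}\{Q(z)+r\,d_j(x)\}=\max_{v}\Big\{\inf_{z\in\R^n}\big(Q(z)+v^\top z\big)-\psi_j(r,v)\Big\}.
\]
A quadratic function is nonnegative on $\R^n$ exactly when its bordered matrix is positive semi-definite. Hence $(a,c)\in X(\lambda)$ if and only if there are $t$, $q$, $\Lambda\succeq0$ and $r,\tau\ge0$ with
\begin{equation}\label{eq:fun}
\Omega\le\eps\tau,\qquad f_j\ge(\tau+\lambda_jL)_+\ \text{ on }\Xi,\quad j\in[m].
\end{equation}

Suppose first that \eqref{eq:fun} holds with $\lambda\ne0$. For $F\in\D$,
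\begin{align*}
\Omega-E_F[f]={}&\big(\sqrt{\gamma_1}\|\Sigma^{1/2}q\|_2-q^\top E_F[z]\big)\\
&+\Lambda\cdot\big(\gamma_2\Sigma-E_F[zz^\top]\big)+r\big(1-E_F[d]\big),
\end{align*}
and the three terms are nonnegative. Therefore
\begin{equation}\label{eq:weak}
0\le\tau\,\Pb_F\{L\ge0\}\le E_F[f]\le\Omega\le\eps\tau .
\end{equation}
If $\tau>0$, then $(a,c)\in X$. If $\tau=0$, the three terms vanish for $F=F_0$. Strictness gives $q=0$, $\Lambda=0$ and $r=0$, and then $t=0$. Since some $\lambda_j$ is positive, \eqref{eq:fun} gives $L\le0$ on $\Xi$, so again $(a,c)\in X$.

Conversely, let $(a,c)\in X$. If $L\le0$ on $\Xi$, then \eqref{eq:fun} holds with $t,q,\Lambda,r,\tau$ all zero. So assume that $L$ is positive somewhere on $\Xi$. Let $\mathcal B=\{u\mid u^\top\Sigma^{-1}u\le\gamma_1\}$. Let $\Phi(u,M,s)$ be the supremum of $\Pb_F\{L>0\}$ over all $F\in\mathcal P(\Xi)$ with
\[
E_F[z]-u\in\mathcal B,\qquad E_F[zz^\top]\preceq\gamma_2\Sigma+M,\qquad E_F[d]\le1+s .
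\]
The function $\Phi$ is concave and at most $1$, and it is finite near the origin because of $F_0$. So it has a supergradient $(q,\Lambda,r)$ at the origin. Monotonicity in $M$ and $s$ gives $\Lambda\succeq0$ and $r\ge0$. Choose $t$ so that $\Omega=\Phi(0,0,0)\le\eps$, and let $u_0$ maximize $q^\top u$ on $\mathcal B$.

For $x\in\Xi$, the point mass at $x$ is feasible for the perturbation
\[
(u,M,s)=\big(z-u_0,\ zz^\top-\gamma_2\Sigma,\ d_j(x)-1\big).
\]
The supergradient inequality at this perturbation reads $\Phi(u,M,s)\le f_j(x)$. Thus $f_j\ge0$ on $\Xi$, and $f_j\ge1$ on $\Xi\cap\{L>0\}$.

For each $j$ separately, the convex inequalities $f_j-1<0$ and $-L<0$ have no common solution in $\Xi$. By \cite[Theorem 21.1]{Roc}, some nontrivial nonnegative combination of their left-hand sides is nonnegative on $\Xi$. The coefficient of $f_j-1$ is positive, because $L$ is positive somewhere on $\Xi$. We obtain $\lambda\in\R_+^m$ with
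\begin{equation}\label{eq:cert}
\Omega\le\eps,\qquad f_j\ge(1+\lambda_jL)_+\ \text{ on }\Xi,\quad j\in[m].
\end{equation}
Finally, $\lambda=0$ would give $1\le E_{F_0}[f]\le\Omega\le\eps$, which is impossible.
\end{proof}

Whenever $(a,c)\in X$ and $L$ is positive somewhere on $\Xi$, \eqref{eq:cert} and \eqref{eq:weak} also give $\Pb_F\{L\ge0\}\le\eps$. So for $\Xi=\R^n$, the strict and weak forms of the chance constraint differ only at $(a,c)=(0,0)$.

For $\Xi=\R^n$, the system of \cite[Theorem 3.1]{LBX} describes $X(\one)$. Indeed, its semi-infinite form \cite[(12)]{LBX} becomes \eqref{eq:fun} with $\lambda=\one$ under the substitution $q=q_k+2\Lambda\mu$, $t=t_k+q_k^\top\mu+\mu^\top\Lambda\mu$. If a core set contains $\mu$, the point mass at $\mu$ serves as $F_0$. Hence Theorem \ref{thm:exact} contains their equivalence for $m=1$, and the sufficiency of their system for all $m$.

In the case \eqref{eq:norm}, with $1/p_j+1/p_j^*=1$, we have
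\[
\psi_j(r,v)=(\hat x_j-\mu)^\top v+\sqrt{\bar\gamma_j}\,\|A_j^\top v\|_{p_j^*}
\quad\text{if }\|v\|_{p_j^*}\le r\theta_j,
\]
and $\psi_j(r,v)=\infty$ otherwise, as in \cite[Proposition 3.1]{LBX}. For $p_j\in\{1,2,\infty\}$ and fixed $\lambda$, \eqref{eq:sys} is therefore an SDP of the same size as theirs. A smaller support replaces $\psi_j(r,\cdot)$ by its infimal convolution with $\delta^*(\cdot\,|\,\Xi-\mu)$.

\subsection{Approximation based on harmonic multipliers}
From now on we assume
\begin{equation}\label{eq:ass}
\mu\in\Xi,\qquad d(\mu)<1 .
\end{equation}
Then the point mass at $\mu$ satisfies the hypothesis of Theorem \ref{thm:exact}. Define the worst-case value-at-risk
\[
V(a)=\min\{c\mid(a,c)\in X\}.
\]
It is nonnegative by \eqref{eq:ass} and finite by Chebyshev's inequality. The minimum exists because each map $c\mapsto\Pb_F\{a^\top z>c\}$ is right-continuous. The function $V$ is positively homogeneous, and $X$ is its epigraph.

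For $\kappa\ge1$, we call a set $X'$ a \emph{$\kappa$-approximation} of $X$ if
\[
\{(a,c)\mid\kappa V(a)\le c\}\subseteq X'\subseteq X .
\]
Such a set accepts only feasible classifiers. It also accepts every classifier that stays feasible when $x$ is replaced by $\mu+\kappa(x-\mu)$. This is the usual tightness factor of robust optimization \cite{BEN}. Finally, put
\[
\Delta=\max\left\{1,\ \frac{\max_jd_j(\mu)-d(\mu)}{1-d(\mu)}\right\}.
\]
We have $\Delta=1$ exactly when $d_j(\mu)\le1$ for all $j$. In particular, this holds when all core sets contain $\mu$.

\begin{theorem}\label{thm:app}
Assume \eqref{eq:ass} and $\eps\Delta<1$. For every integer $K\ge1$, the set
\[
X_K=\bigcup_{i\in[K]^m,\ \max_ji_j=K}X\Big(\frac1{i_1},\dots,\frac1{i_m}\Big)
\]
is a $\kappa_K$-approximation of $X$, where $\kappa_K=1+1/(K(1-\eps\Delta))$. The union has $K^m-(K-1)^m\le mK^{m-1}$ members.
\end{theorem}

\begin{proof}
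Theorem \ref{thm:exact} gives $X_K\subseteq X$. Fix $a$, let $c=V(a)$ and $c'\ge\kappa_Kc$, and put $L=a^\top z-c$ and $L'=a^\top z-c'$. We show that $(a,c')\in X_K$.

If $L\le0$ on $\Xi$, then $L'\le0$ on $\Xi$, and the zero solution of \eqref{eq:fun} works for every $\lambda$. Otherwise \eqref{eq:cert} has a solution. It satisfies $t+r\le\Omega\le\eps$ and $t+r\,d(\mu)=f(\mu)\ge0$. By definition, $d_j(\mu)\le\Delta-(\Delta-1)d(\mu)$. Evaluating \eqref{eq:cert} at $\mu$ therefore gives
\[
1-\lambda_jc\le t+r\,d_j(\mu)\le\Delta(t+r)-(\Delta-1)\big(t+r\,d(\mu)\big)\le\eps\Delta .
\]
Hence $c>0$, every $\lambda_j$ is positive, and $\rho_j:=1/\lambda_j\le c/(1-\eps\Delta)$.

We round these reciprocals. Let
\[
\tau=\frac1K\max_j\rho_j,\qquad i_j=\lceil\rho_j/\tau\rceil .
\]
Then $i\in[K]^m$, $\max_ji_j=K$ and $\rho_j\le i_j\tau\le\rho_j+\tau$. Also $\tau\le(\kappa_K-1)c\le c'-c$, so $L'\le L-\tau$. Using \eqref{eq:cert} and $f_j\ge0$, we get on $\Xi$
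\[
\tau+\frac{L'}{i_j}\le\frac{i_j\tau-\tau+L}{i_j}\le\frac{\rho_j+L}{i_j}\le\frac{\rho_j}{i_j}f_j\le\tau f_j .
\]
So $(\tau t,\tau q,\tau\Lambda,\tau r)$ and $\tau$ solve \eqref{eq:fun} for $(a,c')$, with multipliers $1/i_j$.
\end{proof}

Since $X_1=X(\one)$, the system of \cite{LBX} has factor $(2-\eps)/(1-\eps)$ under their hypothesis, independently of $m$, $n$ and the shapes of the core sets.

To state the consequence for the classifier, let $v^*(\kappa)$ be the optimal value of \eqref{eq:svm} after each class is dilated by $\kappa$ about its mean. Thus $v^*(1)$ is the value of \eqref{eq:svm} itself.

\begin{proposition}\label{prop:svm}
Let both classes satisfy the hypotheses of Theorem \ref{thm:app}, and define $\kappa_K$ with the larger of their two values of $\Delta$. Replace each chance constraint in \eqref{eq:svm} by membership in the corresponding $X_K$. The resulting problem splits into at most $m_1m_2K^{m_1+m_2-2}$ convex programs. Its feasible points are feasible for \eqref{eq:svm}, and its optimal value lies between $v^*(1)$ and $v^*(\kappa_K)$.
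\end{proposition}
\begin{proof}
Apply the two inclusions of Theorem \ref{thm:app} to each class.
\end{proof}

\section{Optimality of the approximation}\label{sec:opt}
In this section $\eps\in(0,1)$ is a fixed rational number. All instances have the form \eqref{eq:norm} with $p_j=\infty$ and $\Sigma=I$, and they satisfy \eqref{eq:ass}.

\subsection{Construction of instances}
Given $\mu$, core sets $Y_j$ and $\eta\in(0,1]$, let $\D[\eta]$ be the ambiguity set with $\theta_j=1/\eta$ and $\gamma_1=\eta^4$. We take for $\gamma_2\ge1$ an upper bound of $\|x-\mu\|_2^2$ on $\{d\le1\}$. Then every distribution on $\{d\le1\}$ with mean $\mu$ belongs to $\D[\eta]$.

Conversely, let $F\in\D[\eta]$, and let $x'$ be a measurably chosen point of $\bigcup_jY_j$ nearest to $x$ in the $\ell_\infty$ norm. Then $E_F\|x-x'\|_\infty\le\eta$, so for every $\zeta>0$,
\begin{equation}\label{eq:near}
\Pb_F\{\|x-x'\|_\infty>\zeta\}\le\eta/\zeta,\qquad \|E_F[x']-\mu\|_\infty\le\eta+\eta^2\le2\eta .
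\end{equation}
Lower bounds on $V$ will come from the following observation: if $\Pb_F\{a^\top z\ge c\}>\eps$ for some $F\in\D$, then $V(a)\ge c$.

The normal vector in \eqref{eq:svm} is unrestricted. The next lemma uses the second class to confine its direction to a neighborhood of a given polytope.

\begin{lemma}\label{lem:embed}
Let the first class be given by rational data satisfying \eqref{eq:ass}. Let $P\neq\emptyset$ be a polytope, given by rational inequalities, that lies in a given rational hyperplane $\{a\mid h^\top a=1\}$. Let $c,\zeta>0$ be rational. One can construct in polynomial time a number $C$ and a second class, with one core set containing its mean, such that:
\begin{enumerate}
\item[(i)] if $\kappa(V_1(a)+\zeta)+\zeta\le c$ for some $a\in P$, then $v^*(\kappa)\le2^{-n}C$;
\item[(ii)] if $V_1(a)\ge c$ for all $a$ within $\ell_\infty$ distance $\zeta$ of $P$, then $v^*(1)=2C$.
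\end{enumerate}
\end{lemma}

\begin{proof}
Put $a=-w$ and eliminate $b$ and $\xi$. This gives
\begin{equation}\label{eq:value}
\begin{aligned}
v^*(\kappa)&=\inf_a\ \tfrac12\|a\|_2^2+C\big(2-\Gamma_\kappa(a)\big)_+,\\
\Gamma_\kappa(a)&=a^\top(\mu_2-\mu_1)-\kappa V_1(a)-\kappa V_2(-a).
\end{aligned}
\end{equation}
Homogenize the inequalities of $P$ to write $P=\{a\mid Ga\le0,\ h^\top a=1\}$. We use Hoffman's bound in the form of \cite[Theorem 10.5]{Sch}. It gives $H>0$ such that every $a$ with $h^\top a=1$ is within $\ell_\infty$ distance $H\|(Ga)_+\|_\infty$ of $P$. One may take for $H$ the product of $n$ and any bound on the entries of the inverses of the nonsingular submatrices of the system. By Cramer's rule, such an $H$ is computable in polynomial time. So is a bound $A$ for $\|a\|_1$ on $P$.

Set $C=2^{n+1}A^2/\zeta^2$. Give the second class the data
\[
\mu_2=\mu_1+ch,\qquad Y=\{\mu_2-(Hc/\zeta)G^\top u\mid0\le u\le\one\},\qquad\theta=A/(\eps\zeta).
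\]
Choose its moment parameters so large that all point masses on $Y$ belong to $\D_2$.

(i) For $a\in P$ and $x'\in Y$, we have $-a^\top(x'-\mu_2)\le0$. The distance from $x$ to $Y$ exceeds $\zeta/A$ with probability at most $\eps$, so $V_2(-a)\le\zeta$. The hypothesis gives $\Gamma_\kappa(a)\ge\zeta$. The point $2a/\zeta$ then has value at most $2A^2/\zeta^2=2^{-n}C$ in \eqref{eq:value}.

(ii) The point $a=0$ has value $2C$. If $v^*(1)<2C$, then $\Gamma_1(a)>0$ for some $a$. Since $V_1,V_2\ge0$, we have $h^\top a>0$, and we may scale so that $h^\top a=1$. Then $V_1(a)<c$ and $V_2(-a)<c$. The point masses on $Y$ give
\[
V_2(-a)\ge(Hc/\zeta)\|(Ga)_+\|_\infty .
\]
Hence $a$ is within distance $\zeta$ of $P$, which contradicts $V_1(a)<c$.
\end{proof}

In the reductions below, $P$ can be empty only for a negative instance. This is detected by linear programming. In that case we output a model with $\mu_1=\mu_2$, for which \eqref{eq:value} gives $v^*(1)=2C$.

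\subsection{Arbitrary number of core sets}
\begin{theorem}\label{thm:sharp}
Fix rational numbers $\Delta_0\ge1$ and $\kappa\ge1$ with $(\kappa-1)(1-\eps\Delta_0)<1$.
\begin{enumerate}
\item[(i)] There is an ambiguity set with $\Delta\le\Delta_0$ for which no convex set is a $\kappa$-approximation of $X$.
\item[(ii)] For models with $\Delta\le\Delta_0$ in both classes, it is NP-hard to distinguish $v^*(\kappa)\le2^{-n}C$ from $v^*(1)=2C$.
\end{enumerate}
For $\Delta_0=1$, both statements hold with every core set containing the mean of its class.
\end{theorem}

If $\eps\Delta_0<1$, the hypothesis says $\kappa<1+1/(1-\eps\Delta_0)$, which matches Theorem \ref{thm:app} with $K=1$. If $\eps\Delta_0\ge1$, it holds for every $\kappa$. By (ii), unless $\mathrm P=\mathrm{NP}$, no polynomial-time method finds a feasible classifier with objective value at most $v^*(\kappa)$, or even at most $2^nv^*(\kappa)$.

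The proof uses an ambiguity set whose value-at-risk ignores a small number of very large coefficients.

\begin{lemma}\label{lem:star}
Let $B>0$ be rational with $B(1-\eps\Delta_0)<1$. There is an integer $T\ge2$, depending only on $\eps,\Delta_0,B$, with the following property. For all $n>N\ge1$ and $0<\eta\le1/(4NT)$, there are $N+1$ explicit segments in $\R^n$ such that $\D[\eta]$, with $\mu=0$ and these core sets, has $\Delta\le\Delta_0$ and satisfies:
\begin{enumerate}
\item[(i)] if $a_j\ge c$ for at least $(1-1/T)N$ indices $j\in[N]$, then $V(a)\ge c$;
\item[(ii)] if $a_n=0$ and $a_1,\dots,a_N\in\{1,1+BT\}$, with the larger value taken at most $N/T$ times, then $V(a)\le1+T\eta\|a\|_1$.
\end{enumerate}
If $\Delta_0=1$, all the segments contain $0$.
\end{lemma}

\begin{proof}
The hypothesis on $B$ is equivalent to $B\eps/(1+B\eps\Delta_0)<\eps$. Choose $T$ such that
\begin{equation}\label{eq:T}
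\eps_1:=\eps+\frac1T<1,\qquad\frac{B\eps}{1+B\eps\Delta_0}+\frac{5B\Delta_0+3}{T}\le\eps .
\end{equation}
Let $u_0=-\frac{\eps_1}{N(1-\eps_1)}\sum_{j\in[N]}e_j$. Put $o=\Delta_0\eta e_n$ if $\Delta_0>1$, and $o=0$ if $\Delta_0=1$. The core sets are
\[
Y_0=[0,\ u_0+\eta e_n],\qquad Y_j=[o,\ e_j+\eta e_n],\quad j\in[N].
\]
We have $d(0)=0$ and $d_j(0)\le\Delta_0$, so $\Delta\le\Delta_0$.

(i) Put mass $\eps_1/N$ on each $e_j$, $j\in[N]$, and mass $1-\eps_1$ on $u_0$. This distribution has mean $0$ and is supported on $\{d\le1\}$. It gives the event $a^\top x\ge c$ probability at least $\eps_1(1-1/T)>\eps$.

(ii) Let $F\in\D[\eta]$. Describe the nearest point $x'$ by the index $J$ of its segment and its position $s\in[0,1]$ on that segment, with $s=0$ at the first endpoint. We claim that
\begin{equation}\label{eq:budget}
E[s]+\Delta_0E[(1-s)1_{\{J\ge1\}}]\le1+\eta .
\end{equation}
For $\Delta_0=1$ this holds pointwise. For $\Delta_0>1$ the left side equals $E[x'_n]/\eta$, and \eqref{eq:near} applies.

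Put $\sigma_j=E[s1_{\{J=j\}}]$ and $\sigma=\sigma_0/(1-\eps_1)$. The first $N$ coordinates in \eqref{eq:near} give
\[
|\sigma_j-\eps_1\sigma/N|\le2\eta,\qquad j\in[N].
\]
Summing over $j$ shows that $\sigma\le E[s]+2N\eta$. Let $\bar\sigma$ be the sum of $\sigma_j$ over the indices $j\in[N]$ with $a_j=1+BT$. There are at most $N/T$ of them, so
\[
T\bar\sigma\le\eps_1\sigma+2N\eta\le\eps_1E[s]+1/T .
\]
In particular, $T\bar\sigma\le\eps E[s]+2/T$ and $\bar\sigma\le2/T$.

Let $p=\Pb_F\{a^\top x'>1\}$. On this event $J\ge1$, $a_J=1+BT$ and $(1+BT)s>1$. Hence
\[
p\le(1+BT)\bar\sigma,\qquad E[(1-s)1_{\{J\ge1\}}]\ge p-\bar\sigma .
\]
The second inequality and \eqref{eq:budget} give $E[s]\le1-\Delta_0p+3\Delta_0/T$. The first then gives
\[
p\le B\eps E[s]+\frac{2B+2}{T}\le B\eps(1-\Delta_0p)+\frac{5B\Delta_0+2}{T}.
\]
By \eqref{eq:T}, $p\le\eps-1/T$. Finally, $\|x-x'\|_\infty>T\eta$ has probability at most $1/T$. Thus $\Pb_F\{a^\top x>1+T\eta\|a\|_1\}\le\eps$.
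\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Choose a rational $B>\kappa-1$ with $B(1-\eps\Delta_0)<1$, and take $T$ from Lemma \ref{lem:star}.

(i) Let $N=T$, $n=T+1$ and $a^i=\sum_{j\in[T]}e_j+BTe_i$ for $i\in[T]$. Take $\eta\le1/(4T^2)$ so small that
\[
c:=\kappa\big(1+T^2(1+B)\eta\big)<1+B .
\]
By Lemma \ref{lem:star}(ii), every $\kappa$-approximation contains all the points $(a^i,c)$. The average $\bar a$ of the $a^i$ has its first $T$ coordinates equal to $1+B$. By Lemma \ref{lem:star}(i), $V(\bar a)\ge1+B>c$. So $(\bar a,c)\notin X$, and the approximation is not convex.

(ii) We reduce from Label Cover. An instance is a bipartite graph with edge set $\mathcal E$ and a map $\pi_e:[R]\to[R]$ for each edge $e=(u,v)$. A labeling of the vertices by $[R]$ satisfies $e$ if $\pi_e$ sends the label of $u$ to the label of $v$. By the PCP theorem and parallel repetition \cite{ALMSS,Raz}, for each $\varsigma>0$ there is a constant $R$ for which it is NP-hard to distinguish two cases: some labeling satisfies all edges, or every labeling satisfies at most a fraction $\varsigma$ of them.

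Fix a rational $\zeta>0$ such that
\[
\kappa(1+2\zeta)+\zeta\le c:=1+B-2\zeta,
\]
and let $\varsigma=\zeta^2/(BT)^2$. The vector $a$ has three groups of coordinates. The first $N=|\mathcal E|T^R$ are indexed by the pairs $(e,\chi)$ with $e\in\mathcal E$ and $\chi:[R]\to[T]$. Next come coordinates $p_{vi}$, one for each vertex $v$ on either side and each $i\in[R]$. The last coordinate is $a_n$.

Let $P$ be defined by $a_n=0$, by the condition that each $p_v$ is a probability vector, and by
\[
p_{vi}=\sum_{i'\in\pi_e^{-1}(i)}p_{ui'},\qquad a_{(e,\chi)}=1+BT\sum_{i:\,\chi(i)=1}p_{vi}
\]
for all $e=(u,v)$, $i$ and $\chi$. For any fixed vertex $v$, the polytope $P$ lies in the hyperplane $\sum_ip_{vi}=1$. Take the first class from Lemma \ref{lem:star} with
\[
\eta=\min\Big\{\frac1{4NT},\ \frac{\zeta}{T(1+B)n}\Big\},
\]
and complete the model by Lemma \ref{lem:embed}. Since $T$ and $R$ are constants, this takes polynomial time.

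Suppose a labeling satisfies all edges. Its indicator vectors $p_v$ define a point $a\in P$. Exactly $N/T$ of its first $N$ coordinates equal $1+BT$, and the others equal $1$. Moreover $\|a\|_1\le(1+B)n$. Lemma \ref{lem:star}(ii) gives $V_1(a)\le1+\zeta$, and Lemma \ref{lem:embed}(i) gives $v^*(\kappa)\le2^{-n}C$.

Suppose instead that every labeling satisfies at most a fraction $\varsigma$ of the edges, and let $a\in P$. Label the vertices independently according to the vectors $p_v$. The edge $(u,v)$ is satisfied with probability $\|p_v\|_2^2$. So the average of $\|p_v\|_2^2$ over the edges is at most $\varsigma$.

For fixed $e=(u,v)$ and uniform $\chi$, the number $a_{(e,\chi)}$ has mean $1+B$ and variance $B^2(T-1)\|p_v\|_2^2$. By Chebyshev's inequality, the fraction of indices $j\in[N]$ with $a_j<1+B-\zeta$ is at most $B^2T\varsigma/\zeta^2=1/T$. Hence Lemma \ref{lem:star}(i) gives $V_1\ge c$ at every point within distance $\zeta$ of $P$. Lemma \ref{lem:embed}(ii) gives $v^*(1)=2C$.
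\end{proof}

\subsection{Fixed number of core sets}
\begin{theorem}\label{thm:fixed}
The following statements hold with every core set containing the mean of its class.
\begin{enumerate}
\item[(i)] Let $m\ge2$, $K\ge1$ and $1\le\kappa<1+1/(4K)$. There is an ambiguity set with $m$ core sets, in dimension $2K^{m-1}$, for which no union of fewer than $K^{m-1}$ convex sets is a $\kappa$-approximation of $X$.
\item[(ii)] For $m_1=2$ and $m_2=1$, it is NP-hard to distinguish $v^*(1)\le2^{-n}C$ from $v^*(1)=2C$.
\end{enumerate}
\end{theorem}

Part (i) and Theorem \ref{thm:app} give the order $\Theta(\delta^{-(m-1)})$ stated in the introduction. Both parts rest on one construction. Let $I$ be a finite index set. For $j\in[m]$ and $i\in I$, let $g_{ji}$ be an affine function of one variable, with nonnegative rational coefficients and $g_{ji}(1)\le1$. For $\omega,\ell\in\R^I_+$, put
\[
S_j(\omega,\ell)=\sum_{i\in I}\omega_i\,g_{ji}(\ell_i).
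\]

\begin{lemma}\label{lem:box}
Let $M\ge1$ and $\zeta\in(0,1)$ be rational. One can construct in polynomial time an ambiguity set on $\R^I\times\R^I$, with $m$ core sets containing the mean, such that the following hold for every $\omega\in\R^I_+$.
\begin{enumerate}
\item[(i)] Suppose there is a probability vector $\nu$ such that $S_j(\omega,\ell)\le1$ for all $j$ and all $\ell\ge0$ with $\nu^\top\ell\le1$. Then $V((\omega,0))\le1+\zeta\|\omega\|_1$.
\item[(ii)] Suppose $\ell^1,\ell^2\in[0,M]^I$ and $p\in[0,1]$ satisfy $p\ell^1+(1-p)\ell^2=\one$. Then for all $j,j'\in[m]$ and all $a$,
\[
V(a)\ge(1-\zeta)\min\{S_j(\omega,\ell^1),S_{j'}(\omega,\ell^2)\}-2|I|M\,\|a-(\omega,0)\|_\infty .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\eps_0=\eps(1-\zeta(1-\eps))$ and $\eta=\zeta(\eps-\eps_0)/3$. Use $\D[\eta]$ with $\mu=(0,\eps_0\one)$ and
\[
Y_j=\Big\{(s,\ell)\ \Big|\ 0\le\ell_i\le M,\quad0\le g_{ji}(\ell_i)-s_i\le\frac{M}{1-\eps},\quad i\in I\Big\}.
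\]
Each $Y_j$ contains $\mu$. It is an affine image of a cube, so it has the form \eqref{eq:norm}.

(i) Write the nearest point as $x'=(s,\ell)\in Y_j$. Then $\omega^\top s\le S_j(\omega,\ell)$, so $\omega^\top s>1$ forces $\nu^\top\ell>1$. By Markov's inequality and \eqref{eq:near}, this has probability at most $\eps_0+2\eta$. Therefore
\[
\Pb_F\{(\omega,0)^\top z>1+\zeta\|\omega\|_1\}\le\eps_0+2\eta+\eta/\zeta\le\eps .
\]

(ii) Put $s^1_i=g_{ji}(\ell^1_i)$ and $s^2_i=g_{j'i}(\ell^2_i)$. These numbers lie in $[0,M]$. The points
\[
x^1=(s^1,\ell^1),\quad x^2=(s^2,\ell^2),\quad
x^3=\Big(-\frac{\eps_0}{1-\eps_0}\big(ps^1+(1-p)s^2\big),\,0\Big)
\]
belong to $Y_j$, $Y_{j'}$ and $Y_j$, respectively. Their average with weights $\eps_0p$, $\eps_0(1-p)$ and $1-\eps_0$ is $\mu$.

For $l=1,2$, replace $x^l$ by $\hat x^l=\mu+(1-\zeta)(x^l-\mu)$, which lies in the same core set. Give $\hat x^1,\hat x^2,x^3$ masses proportional to $\eps_0p$, $\eps_0(1-p)$ and $(1-\zeta)(1-\eps_0)$. The mean is still $\mu$, so this distribution belongs to $\D[\eta]$. Since $\eps_0<\eps$, the first two atoms have total mass
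\[
\frac{\eps_0}{1-\zeta(1-\eps_0)}>\frac{\eps_0}{1-\zeta(1-\eps)}=\eps .
\]
Hence $V(a)\ge\min_{l=1,2}a^\top(\hat x^l-\mu)$. The claim follows because $\|\hat x^l-\mu\|_1\le2|I|M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
(i) We use a midpoint argument, as in \cite{LVZ}. Apply Lemma \ref{lem:box} with
\[
I=[K]^{m-1}\times\{K\},\qquad g_{ji}(s)=1+\frac{i_j}{K}(s-1),\qquad M=2,
\]
and with $\zeta$ so small that $c:=\kappa(1+\zeta)<(1-\zeta)(1+\frac1{4K})$. Taking $\omega=\nu=e_i$ gives $V((e_i,0))\le1+\zeta$. So every $\kappa$-approximation contains the $K^{m-1}$ points $((e_i,0),c)$.

Let $i\neq i'$. After exchanging them if necessary, $i_j>i'_j$ for some $j$. Put $\rho=1/(2K)$, $\omega=(e_i+e_{i'})/2$, $p=1/2$ and
\[
\ell^1=\one+(1-\rho)e_i-e_{i'},\qquad\ell^2=\one-(1-\rho)e_i+e_{i'} .
\]
Then
\[
S_j(\omega,\ell^1)=1+\frac{(1-\rho)i_j-i'_j}{2K}\ge1+\frac1{4K},\qquad
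S_m(\omega,\ell^2)=1+\frac\rho2=1+\frac1{4K}.
\]
By Lemma \ref{lem:box}(ii), $V((\omega,0))>c$. Thus no convex subset of $X$ contains two of the points $((e_i,0),c)$.

(ii) We reduce from 3-SAT with $N$ variables. The idea of encoding a discrete problem in a single product goes back to Matsui \cite{Mat}. Our encoding uses the tent-map expansion of the square, familiar from \cite{Yar}.

Let $I=\{0,\dots,N+2\}$. For $i\in[N]$, attach to the positive and negative literals of variable $i$ the affine functions
\[
\alpha_i^+=\omega_{i-1}-\omega_i/2,\qquad\alpha_i^-=1-\omega_{i-1}-\omega_i/2 .
\]
Let $P$ consist of the vectors $(\omega,0)$ such that all $\alpha_i^\pm$ are nonnegative, the three functions attached to each clause have sum at least $2^{-N}$, and
\[
\omega_N=\tfrac12,\qquad\omega_{N+1}=1-\omega_0,\qquad
\omega_{N+2}=\omega_0-4^{-N-1}-\sum_{i=1}^N4^{-i}\omega_i .
\]
The polytope $P$ lies in the hyperplane $2\omega_N=1$. Backward induction gives $\min\{\omega_i,1-\omega_i\}\ge2^{i-N-1}$ for $0\le i\le N$. In particular, $\alpha_i^++\alpha_i^-=1-\omega_i\ge2^{-N}$ for $i\in[N]$. Moreover,
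\[
\alpha_i^+\alpha_i^-=\omega_{i-1}(1-\omega_{i-1})-\tfrac14\omega_i(1-\omega_i)-\tfrac14\omega_i .
\]
Multiplying by $4^{1-i}$ and summing yields
\begin{equation}\label{eq:tent}
\omega_{N+2}=\omega_0^2+\sum_{i=1}^N4^{1-i}\alpha_i^+\alpha_i^- .
\end{equation}
It follows that $\omega\in[0,1]^I$ on $P$.

Take $g_{1,N+1}(s)=g_{2,N+2}(s)=s$ and $g_{2,N+1}=1$, and let all other $g_{ji}$ be zero. On $P$,
\[
S_1=(1-\omega_0)\ell_{N+1},\qquad S_2=1-\omega_0+\omega_{N+2}\ell_{N+2}.
\]
Set
\[
\delta=16^{-N}/27,\qquad M=2^{N+2},\qquad\zeta=\frac{\delta}{10|I|M},\qquad c=1+\delta/2 .
\]
These numbers have polynomial encoding length. Build the first class by Lemma \ref{lem:box} and the second by Lemma \ref{lem:embed}.

Suppose the formula has a satisfying assignment. Starting from $\omega_N=1/2$, choose $\omega_{i-1}$ so that the function attached to the false literal of variable $i$ vanishes. The function attached to the true literal is then at least $2^{-N}$. This gives a point of $P$ with $\omega_{N+2}=\omega_0^2$. Lemma \ref{lem:box}(i) applies with $\nu=(1-\omega_0)e_{N+1}+\omega_0e_{N+2}$, and gives
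\[
V_1((\omega,0))\le1+|I|\zeta\le c-2\zeta .
\]
Hence $v^*(1)\le2^{-n}C$.

Suppose the formula is unsatisfiable, and let $(\omega,0)\in P$. Set variable $i$ to true exactly when $\alpha_i^+\ge\alpha_i^-$. Some clause is false. One of its three functions is at least $2^{-N}/3$, and the function of the opposite literal is at least as large. By \eqref{eq:tent},
\[
\omega_{N+2}\ge\omega_0^2+3\delta\ge(\omega_0+\delta)^2 .
\]
Let $p=(1-\omega_0)/(1+\delta)$. Then $p\ge1/M$ and $1/M\le1-p\le\omega_0+\delta$. Give $\ell^1$ and $\ell^2$ the last two coordinates $(1/p,0)$ and $(0,1/(1-p))$, respectively, and set their other coordinates to $1$. Then
\[
S_1(\omega,\ell^1)=1+\delta,\qquad S_2(\omega,\ell^2)\ge1-\omega_0+(\omega_0+\delta)=1+\delta .
\]
By Lemma \ref{lem:box}(ii), every $a$ within distance $\zeta$ of $P$ satisfies
\[
V_1(a)\ge(1-\zeta)(1+\delta)-2|I|M\zeta\ge c .
\]
Hence $v^*(1)=2C$.
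\end{proof}

\section{Conclusion}\label{sec:con}
The difficulty of the GDRC SVM is governed by the number of core sets. With one core set per class, the model is convex for any closed convex support. A second core set makes it NP-hard. For fixed $m$ and $\eps\Delta<1$, harmonic multipliers reach the factor $1+\delta$ with $O(\delta^{-(m-1)})$ convex systems per class, and this order is optimal among bounds independent of the dimension. When $m$ is unrestricted, the system of Li, Bao and Xing attains the best possible factor $1+1/(1-\eps\Delta)$. These are worst-case guarantees. We have not tested how much the levels $K\ge2$ improve classification accuracy on real data.

\begin{thebibliography}{99}
\bibitem{ALMSS} S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM}, 45:501--555, 1998.
\bibitem{BEN} A. Ben-Tal, L. El Ghaoui and A. Nemirovski. \emph{Robust Optimization}. Princeton University Press, 2009.
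\bibitem{CV} C. Cortes and V. Vapnik. Support-vector networks. \emph{Mach. Learn.}, 20:273--297, 1995.
\bibitem{DY} E. Delage and Y. Ye. Distributionally robust optimization under moment uncertainty with application to data-driven problems. \emph{Oper. Res.}, 58:595--612, 2010.
\bibitem{H15} G. A. Hanasusanto, V. Roitch, D. Kuhn and W. Wiesemann. A distributionally robust perspective on uncertainty quantification and chance constrained programming. \emph{Math. Program.}, 151:35--62, 2015.
\bibitem{H17} G. A. Hanasusanto, V. Roitch, D. Kuhn and W. Wiesemann. Ambiguous joint chance constraints under mean and dispersion information. \emph{Oper. Res.}, 65:751--767, 2017.
\bibitem{JX} N. Jiang and W. Xie. ALSO-X\#: Better convex approximations for distributionally robust chance constrained programs. arXiv:2302.01737, 2023.
\bibitem{Lan} G. R. G. Lanckriet, L. El Ghaoui, C. Bhattacharyya and M. I. Jordan. A robust minimax approach to classification. \emph{J. Mach. Learn. Res.}, 3:555--582, 2002.
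\bibitem{LBX0} Y. Li, C. Bao and W. Xing. Globalized distributionally robust optimization with multi core sets. arXiv:2403.08169, 2024.
\bibitem{LBX} Y. Li, C. Bao and W. Xing. Globalized distributionally robust chance-constrained support vector machine based on core sets. arXiv:2505.10024, 2025.
\bibitem{LVZ} M. Lubin, J. P. Vielma and I. Zadik. Mixed-integer convex representability. \emph{Math. Oper. Res.}, 47:720--749, 2022.
\bibitem{Mat} T. Matsui. NP-hardness of linear multiplicative programming and related problems. \emph{J. Global Optim.}, 9:113--119, 1996.
\bibitem{Raz} R. Raz. A parallel repetition theorem. \emph{SIAM J. Comput.}, 27:763--803, 1998.
\bibitem{Roc} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{Sch} A. Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.
\bibitem{Shi} P. K. Shivaswamy, C. Bhattacharyya and A. J. Smola. Second order cone programming approaches for handling missing and uncertain data. \emph{J. Mach. Learn. Res.}, 7:1283--1314, 2006.
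\bibitem{TZ} Y. Tian and B. Zeng. A primal perspective on distributionally robust optimization: An investigation on modeling and solution strategies. arXiv:2608.04123, 2026.
\bibitem{WJS} Y. Wang, N. Jiang and H. Shen. On sequential convex approximations of Wasserstein distributionally robust chance constrained programs. arXiv:2611.41199, 2026.
\bibitem{XA} W. Xie and S. Ahmed. On deterministic reformulations of distributionally robust joint chance constrained optimization problems. \emph{SIAM J. Optim.}, 28:1151--1182, 2018.
\bibitem{Yar} D. Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Netw.}, 94:103--114, 2017.
\bibitem{ZKW} J. Zhen, D. Kuhn and W. Wiesemann. A unified theory of robust and distributionally robust optimization via the primal-worst-equals-dual-best principle. arXiv:2105.00760, 2021.
\bibitem{ZKR} S. Zymler, D. Kuhn and B. Rustem. Distributionally robust joint chance constraints with second-order moment information. \emph{Math. Program.}, 137:167--198, 2013.
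\end{thebibliography}
\end{document}
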